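# On the Numerical Cost of Coded Computing with Sequentially Returned Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded distributed computing becomes faster when worker nodes return their results in batches, because the work of slow nodes is no longer wasted. The master node must then decode from arbitrary prefixes of the workers' outputs. In this paper, we study how much numerical precision this requires. Suppose that $N$ workers compute a matrix-vector product with $r$ entries, and that the master must decode once $r+s$ coded entries have arrived. Two workers can do so with condition number 1. For any fixed $N\ge3$, if each worker stores a constant factor more than an equal share, we prove that every real linear code has worst-case condition number at least $(r/(s+1))^{\theta_N-o(1)}$, where $\theta_N>0.18$ and $\theta_N\to1$ as $N$ grows. We also construct a random code that, for any fixed $\eta>0$, uses $s=O(N)$ extra entries and $O(N)$ nonzero coefficients per row. It is decoded in $O(N^2r)$ operations and has condition number $O((r/s)^{1+\eta})$ for all arrival patterns simultaneously. Consequently, with at least twofold storage at each worker, the optimal condition number is $(r/s)^{1+o(1)}$ whenever $N$, $s/N$ and $r/s$ tend to infinity.

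## 1. Introduction

Large matrix computations are routinely spread over many machines, and their running time is then governed by the slowest machines, known as stragglers [1]. Coded distributed computing addresses this problem by assigning redundant linear combinations of the data, so that the answer can be recovered without hearing from every worker [2], [3].

A slow worker still completes part of its task. Wang *et al.* [4] exploited this in batch-processing based coded computing (BPCC), where each worker reports its results in order and the master stops once enough have arrived. Their latency analysis assumes an ideal code, for which any $r$ coded rows determine the $r$ unknowns. Their implementation instead uses a sparse LT code, which is fast to decode but is run with 13% more rows. Moreover, decoding takes place over the reals, where an invertible system may be too ill-conditioned to be useful.

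In this paper, we ask whether one code can use nearly all partial results while being sparse, fast to decode and well conditioned. The order of computation is central to this question. Since each worker returns a prefix of its list, a fixed number of workers produces only polynomially many arrival patterns. This helps the code designer, and it puts the problem outside the reach of lower bounds for unrestricted erasures. Our contributions are as follows.

1. *A power-law lower bound for all linear codes.* Suppose that $N\ge3$ workers each store at least $(1+\rho)r/N$ rows, with $N$ and $\rho>0$ fixed. Decoding with $s$ extra rows then forces a condition number of at least $(r/(s+1))^{\theta_N}$, up to polylogarithmic factors. The exponent is explicit and satisfies $\theta_N\ge\max\{0.18,\,1-3/\sqrt{N-1}\}$.

2. *A sparse code with linear-time decoding.* We design a random code on a binary tree that does not depend on the loads or speeds of the workers. For fixed $\eta>0$ and $r$ at least a sufficiently large multiple of $N$, it has overhead $s=O(N)$, row weight $O(N)$, decoding cost $O(N^2r)$ and worst-case condition number $O((r/s)^{1+\eta})$. It also works with no overhead, with a condition number that is polynomial in $r$ for fixed $N$.

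3. *The optimal exponent and the cost of batching.* With at least twofold storage at each worker, these results show that the best condition number is $(r/s)^{1+o(1)}$ when $N$, $s/N$ and $r/s$ tend to infinity. For fixed $N\ge3$ and exactly twofold storage, they also show that using $p$ batches per worker, with overhead at most $r/p$, forces a condition number of at least $p^{\theta_N-o(1)}$.

Section 2 reviews earlier work, and Section 3 describes the model. Section 4 presents the code and the lower bound, and Section 5 concludes. All proofs are given in the Appendix.

## 2. Related Work

Partial results have been exploited by hierarchical codes [5], rateless codes [6] and BPCC [4]. The LT scheme of Mallick *et al.* [6] decodes in $O(r\log r)$ operations from $r+O(\sqrt r\log^2r)$ rows with high probability. Its analysis does not address conditioning.

Codes that decode from all prefixes of total length exactly $r$ are known as universally decodable matrices, or maximum distance separable codes in the Rosenbloom–Tsfasman metric [7], [8]. Ramamoorthy, Tang and Vontobel [9] brought them to coded computing, and theirs is the work closest to ours. They observed that the polynomial constructions are dense and badly conditioned, and they improved both properties in experiments by relaxing the decoding threshold. Das and Ramamoorthy [10], [11] developed sparse schemes for the same sequential model, which in general need extra results. To our knowledge, no lower bound growing with $r$ was known for the condition number in this model.

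Upper bounds on condition numbers are available when whole workers are erased [12], [13]. The tail bounds of Chen and Dongarra [14], together with a union bound, also cover dense Gaussian codes in our model. For unrestricted erasures, conditioning has been studied in frame theory, in both the adversarial [15] and the random [16] setting.

Our proofs borrow several classical ideas. The code combines the digit-reversal order of van der Corput with elimination along a tree, as in nested dissection [17]. The lower bound uses the submodularity of log-determinants and the subspace form of the Welch bound [18]. Its accumulation of a fixed loss at every scale is in the spirit of Roth's discrepancy bound [19].

## 3. System Models

In this section, we describe the computing system, recall the batch-processing scheme and define the quantity to be optimized.

### 3.1 Computing System

A master node and $N$ workers compute $y=Ax\in\mathbb R^r$. Worker $i$ stores $H_iA$, where $H_i\in\mathbb R^{\ell_i\times r}$ and $\ell_i$ is its *load*. We call $H=(H_1,\dots,H_N)$ the *code*. The *weight* of a row is its number of nonzero entries. We write $[n]=\{1,\dots,n\}$.

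### 3.2 Computing Scheme

Worker $i$ computes the entries of $H_iAx$ from top to bottom and reports them in this order. The state of the master is therefore a *pattern* $k=(k_1,\dots,k_N)$ of integers with $0\le k_i\le\ell_i$. Let $|k|=\sum_ik_i$, and let $H(k)$ consist of the first $k_i$ rows of each $H_i$. The master must solve $H(k)y=\hat y$.

We make no assumption about processing times, so every pattern may occur. Batches consist of single rows until Section 4.5. A master that receives larger batches can apply our decoder after discarding surplus rows.

### 3.3 Problem Formulation

For a matrix $M$ of full column rank, let $\operatorname{cond}(M)=\|M\|/\sigma_{\min}(M)$, and otherwise let $\operatorname{cond}(M)=\infty$. This is the worst-case factor by which least-squares decoding amplifies a relative error in $\hat y$. For an integer *overhead* $s\ge0$ with $r+s\le\sum_i\ell_i$, define

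$$\kappa_s(H)=\max_{|k|=r+s}\ \min_{k'\le k}\ \operatorname{cond}(H(k')),\qquad \kappa_s^*=\inf_H\kappa_s(H).$$

The inner minimum lets the master stop early if that helps. Our upper bounds hold with $k'=k$.

With two workers and $\ell_i\le r$, one worker can process the rows of $A$ from the top and the other from the bottom. This gives $\kappa_0^*=1$. We will see that a third worker changes the picture.

## 4. Main Results

In this section, we first construct the code and its decoder. We then prove the lower bound, examine the number of batches and compare with other codes.

### 4.1 Notations

The norm $\|\cdot\|$ is the Euclidean or spectral norm, $M^+$ is the pseudoinverse, and $(u)_+=\max\{u,0\}$. From here on, $C$, $c_0$ and the constants in $O(\cdot)$ are absolute and positive, and may change between statements. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

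### 4.2 A Tree-Structured Code

Fix a real $\eta$ and integers $b,r,s$ with

$$0<\eta\le\tfrac1{10},\qquad b\ge N/\eta^2,\qquad r\ge2b,\qquad 0\le s\le b.\tag{1}$$

Let $V$ be the largest number of the form $2^{h+1}-1$, $h\ge0$, not exceeding $(r+s)/(2b)$. Put

$$a=\frac{r+s}{V}\in[2b,6b),\qquad \tau^2=\frac b{a-b}\in(\tfrac15,1].$$

Arrange $[V]$ as a complete binary tree with root 1. If $2^j\le v<2^{j+1}$ and $j<h$, the children of $v$ are $v+2^j$ and $v+2^{j+1}$. Let $T_v$ be the subtree rooted at $v$, and let $\pi(v)$ be the parent of $v$.

Set $\mu_1=r$, and set $\mu_v=\lfloor a|T_v|\rfloor-b$ for $v\ne1$. Split $y$ into blocks $y_v$ of sizes

$$d_v=\mu_v-\sum_{\pi(u)=v}\mu_u,$$

so that $T_v$ holds $\mu_v$ unknowns.

**The code.** Row $j$ of each worker belongs to the node $v\equiv j\pmod V$. It has $\mathcal N(0,1)$ entries on block $v$, and $\mathcal N(0,\tau^2)$ entries on block $\pi(v)$ if $v\ne1$. Its remaining entries are zero, and all random entries are independent.

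Fix a pattern with $|k|=r+s$. The $g_v$ received rows that belong to $v$ read

$$G_vy_v+B_vy_{\pi(v)}=\hat y_v,$$

where the second term is absent at the root. Define

$$s_v=\sum_{u\in T_v}g_u-\mu_v,\qquad c_v=\sum_{\pi(u)=v}s_u,\qquad f_v=g_v-s_v.$$

Thus $s_v$ is the surplus of equations in $T_v$. The next lemma shows that it hardly depends on the pattern.

**Lemma 1.** *For every pattern with $|k|=r+s$ and every node $v$, we have $d_v=c_v+f_v$ and $|g_v-a|\le N$. Moreover, $s_1=s$, and $|s_v-b|\le3N$ for $v\ne1$. In particular, $f_v\ge b/2$ and $g_v,d_v\le9b$.*

### 4.3 A Two-Step Decoder

Each node passes its surplus equations to its parent. Once the root is solved, the remaining blocks follow by substitution. Orthonormal bases are chosen by a fixed measurable rule, such as QR factorization.

> **Algorithm 1**
>
> *Upward step.* For each node $v$, children before parents:
>
> 1. Stack the children's messages into a system $C_vy_v=u_v$ of $c_v$ equations. This system is empty at a leaf.
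> 2. Let $Y_v$ be an orthonormal basis of $\ker C_v$. Put $E_v=G_vY_v$, and let $W_v$ be an orthonormal basis of $\ker E_v^T$.
> 3. Put $z_v=\hat y_v-G_vC_v^+u_v$ and $\bar y_v=C_v^+u_v+Y_vE_v^+z_v$.
> 4. If $v\ne1$, send the system $S_vy_{\pi(v)}=t_v$ to the parent, where $S_v=W_v^TB_v$ and $t_v=W_v^Tz_v$.
>
> *Downward step.* Set $y_1=\bar y_1$. For the other nodes, parents before children, set $y_v=\bar y_v-K_vy_{\pi(v)}$, where $K_v=Y_vE_v^+B_v$.

Errors travel up the tree and then down again. For $v\ne1$, let $\mathcal U_v$ be the linear map $(\hat y_u)_{u\in T_v}\mapsto t_v$. For any $v$, let $\mathcal D_v$ send $\xi\in\mathbb R^{d_v}$ to $(\xi_u)_{u\in T_v}$, where $\xi_v=\xi$ and $\xi_u=-K_u\xi_{\pi(u)}$ below $v$. The value of $\tau$ is chosen so that squared errors roughly double per level in each direction.

**Lemma 2.** *Fix a pattern with $|k|=r+s$. Algorithm 1 recovers every $y$ with probability one. Let $q=\lceil\eta b\rceil$, and let $v$ lie $j$ levels above the leaves. For any fixed unit vectors $\xi$ and $\varphi$, the random variables $\|\mathcal D_v\xi\|^2$ and, if $v\ne1$, $\|\mathcal U_v^T\varphi\|^2$ have $L^q$ norm at most $2(2e^{6\eta})^j$.*

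Let $\Phi_k$ be the linear map $\hat y\mapsto y$ computed by Algorithm 1. The number of patterns with $r+s$ rows is at most $\Pi=\binom{r+s+N-1}{N-1}$. The moments in Lemma 2 are high enough to handle all of them at once.

**Theorem 3.** *Assume (1), and let the loads be arbitrary with $\sum_i\ell_i\ge r+s$.*

1. *Every row of the code has weight at most $18b$.*
2. *With probability one, Algorithm 1 decodes every pattern with $|k|=r+s$ in $O(rb^2)$ operations.*
3. *For $0<\varepsilon<1$, with probability at least $1-\varepsilon-e^{-b}$, all these patterns satisfy*

$$\operatorname{cond}(H(k))\le\|H(k)\|\,\|\Phi_k\|\le e^{C/\eta}\Big(\frac rb\Big)^{C\eta}\,\frac r{s+1}\,\Big(\frac\Pi\varepsilon\Big)^{1/(s+1)}.$$

Two choices of the parameters are of particular interest.

**Corollary 3.1.**

1. *Let $0<\eta\le1/10$, $s\ge N/\eta^2$ and $r\ge2s$. With $b=s$, the code satisfies $\kappa_s(H)\le e^{C/\eta}(r/s)^{1+C\eta}$ with probability at least $1-2e^{-s}$.*
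2. *For $r\ge200N$, there is a code that decodes from all prefixes of total length exactly $r$, with row weight $O(N)$, decoding cost $O(N^2r)$ and $\kappa_0(H)\le C(r+1)^{N+C}$.*

Taking $s=\lceil N/\eta^2\rceil$ in the first part and rescaling $\eta$ gives the statement in the Introduction.

### 4.4 Optimality Analysis

We now turn to arbitrary codes. For integers $t\ge2$ and $n\ge3$, define

$$\Delta_t=\int_{t-2}^{t}\big(1-|u-t+1|\big)\frac{du}u,\qquad \theta_n=\max_{2\le t<n}\frac{n-t}{(n-1)\,t\,\Delta_t}.$$

The hypothesis below allows heterogeneous loads. It holds with $n=N$ when every worker stores at least $(1+\rho)r/N$ rows.

**Theorem 4.** *Let $n\ge3$ and $0<\rho\le1$. Suppose that the workers can be divided into $n$ groups, each of total load at least $(1+\rho)r/n$. Then, for every real linear code $H$ and every overhead $s$,*

$$\kappa_s(H)\ge\frac{c_0\,R^{\theta_n}}{n^6\ln^4(R+2)},\qquad R=\frac{\rho r}{s+1}.\tag{2}$$

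*The exponent satisfies*

$$\max\Big\{\frac1{8\ln2},\ 1-\frac3{\sqrt{n-1}}\Big\}\le\theta_n<1.$$

The proof rests on a dimension count. When the master lacks $tm$ rows, the next $m$ rows of $n>t$ workers must share a space of dimension $tm$. They therefore carry overlapping information. A dual overlap occurs when the master has $tm$ rows too many. These overlaps arise at every scale $m$, and submodularity prevents them from cancelling. Their total, however, is bounded in terms of the logarithm of the condition number.

Combining Theorems 3 and 4 gives the optimal exponent.

**Theorem 5.** *Consider a sequence of systems with $N\ge3$, all $\ell_i\ge2r/N$, $s/N\to\infty$ and $r/s\to\infty$. If $N\to\infty$, then*

$$\kappa_s^*=(r/s)^{1+o(1)}.$$

*If $N$ is fixed, then $(r/s)^{\theta_N-o(1)}\le\kappa_s^*\le(r/s)^{1+o(1)}$.*

### 4.5 Analysis of the Impact of the Number of Batches

The analysis in [4] favors many batches and identifies storage as their cost. The next theorem shows that they also cost precision.

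**Theorem 6.** *Let each of $N\ge3$ workers return its $2r/N$ rows in $p\ge3$ equal batches. Suppose that the master stops as soon as it holds at least $r+s$ rows, where $s\le r/p$. For every real linear code, some order of arrival of the batches gives a received matrix with condition number at least*

$$\frac{c_0\,p^{\theta_N}}{N^6\ln^4p}.$$

### 4.6 Comparison with Existing Codes

For a dense Gaussian code, [14, Theorem 4.5] and a union bound give a condition number of $O\big(\frac r{s+1}(\Pi/\varepsilon)^{1/(s+1)}\big)$. Theorem 3 matches this up to the factor $e^{C/\eta}(r/b)^{C\eta}$. It reduces the row weight from $r$ to $O(b)$, and the cost of elimination from $O(r^3)$ to $O(rb^2)$. In the first regime of Theorem 5, no linear code has a better exponent.

Compared with the LT guarantee [6], for fixed $N$ and $\eta$ our overhead does not grow with $r$, and the conditioning is controlled for every pattern. LT codes are lighter when $N$ is large. However, weight proportional to $N$ is necessary in the worst case, by the counting argument of [20]. Indeed, let $\ell_i=2r/N$ and $s\le r/2$. Any $\lceil3N/4\rceil$ workers must suffice for decoding, so each unknown occurs at $N/4$ or more workers. The average row weight is then at least $N/8$.

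## 5. Conclusion

In this paper, we studied the precision needed to decode sequentially returned results. With three or more workers that have redundant storage, the condition number must grow as a power of $r/(s+1)$. For many workers with at least twofold storage and $N\ll s\ll r$, the optimal exponent is 1, and a sparse code on a tree attains it.

Two questions remain open. One is the exact exponent for fixed $N$. The other is the case $s=0$, where our bounds only place the exponent between $\theta_N$ and $N$. We have not optimized the constants or run experiments. Our bounds concern the amplification of errors in the received values, and rounding inside the decoder is not analyzed.

## Appendix

We use three known facts about a standard Gaussian $m\times j$ matrix $M$ with $m\ge j\ge2$.

- **(G1)** If $\gamma\in\mathbb R^m$ is an independent standard Gaussian vector, then $\|M^+\gamma\|^2$ is distributed as a ratio $\chi_j^2/\chi^2_{m-j+1}$ of independent chi-square variables. This is Hotelling's law [21, Section 3.2].
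- **(G2)** For $x>0$, $\Pr[\|M\|>\sqrt m+\sqrt j+x]\le2e^{-x^2/2}$ [22, Corollary 5.35].
- **(G3)** For $x>0$, $\Pr\big[\|M^+\|>\frac{xe\sqrt m}{m-j+1}\big]\le x^{-(m-j+1)}$ [14, proof of Lemma 4.1].

### Proof of Lemma 1

The identities $d_v=c_v+f_v$ and $s_1=s$ follow from the definitions. Worker $i$ contributes $k_i/V$ rows to a given node, with an error of at most 1. Hence $|g_v-a|\le N$.

Write $v=2^j+\omega$ with $0\le\omega<2^j$. By induction from the leaves,

$$T_v=\{v,\ v+2^j,\ v+2\cdot2^j,\dots\}\cap[V],\qquad |T_v|=(V+1)2^{-j}-1.$$

Every full period of $V$ rows contributes exactly $|T_v|$ rows to $T_v$. A final run of $l<V$ rows contributes

$$\big(\lfloor(l-\omega)2^{-j}\rfloor\big)_+\in[\,l2^{-j}-2,\ l2^{-j}\,]$$

rows, whereas $l|T_v|/V\in[\,l2^{-j}-1,\ l2^{-j}\,]$. Thus worker $i$ contributes $k_i|T_v|/V$ rows, with an error of at most 2. Summing over the workers gives $|s_v-b|\le2N+1\le3N$ for $v\ne1$. The remaining bounds follow from $2b\le a<6b$, $0\le s\le b$ and $N\le b/100$. ∎

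### Proof of Lemma 2

**Step 1: Independence.** Let $X_v$ be an orthonormal basis of the row space of $C_v$, and let $W'_v$ be one of the range of $E_v$. Put $D_v=G_vX_v$ and $B'_v=W_v'^TB_v$.

Reveal the pairs $(G_v,B_v)$ in the order of the upward step. The earlier pairs determine $C_v$ and are independent of $(G_v,B_v)$. Given the earlier pairs, the matrix $[D_v\ E_v]=G_v[X_v\ Y_v]$ is therefore standard Gaussian. Given $G_v$ as well, so is $[W_v\ W_v']^TB_v/\tau$, whose two blocks are $S_v/\tau$ and $B_v'/\tau$.

By induction, all the matrices $D_v$, $E_v$, $S_v/\tau$ and $B_v'/\tau$ are independent and standard Gaussian. Since $C_v$ stacks the matrices $S_u$ of the children, almost surely $C_v$ has rank $c_v$, $E_v$ has rank $f_v$, and $S_v$ has $s_v$ rows. In particular, the tuples

$$\Omega_v=(C_v,D_v,E_v,B_v')$$

are independent over $v$.

**Step 2: Correctness.** If $C_vy_v=u_v$, then $y_v=C_v^+u_v+Y_v\zeta$ for some $\zeta$, and $z_v=E_v\zeta+B_vy_{\pi(v)}$. Multiplying by $W_v^T$ shows that the message sent to the parent is valid. Multiplying by $E_v^+$ gives the formula of the downward step.

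**Step 3: One level.** We have $t_v=W_v^T\hat y_v-L_vu_v$, where $L_v=W_v^TD_vX_v^TC_v^+$. Also, $K_v=Y_vE_v^+W_v'B_v'$. Thus $W_v$, $L_v$ and $K_v$ are functions of $\Omega_v$.

Let $v\ne1$, and fix unit vectors $\xi$ and $\varphi$. The vector $B_v\xi/\tau$ is standard Gaussian and independent of $E_v$. If $v$ is not a leaf, then, given $C_v$, the vector $X_vD_v^TW_v\varphi$ is standard Gaussian on the range of $C_v^T$. By (G1),

$$\|K_v\xi\|^2\sim\tau^2\frac{\chi^2_{f_v}}{\chi^2_{s_v+1}},\qquad \|L_v^T\varphi\|^2\sim\tau^{-2}\frac{\chi^2_{c_v}}{\chi^2_{f_v+1}}.$$

The chi-square moment formulas give $\|\chi_l^2\|_{L^q}\le l+2q$, and $\|1/\chi^2_l\|_{L^q}\le1/(l-2q)$ for $l>2q$. By (1), $N\le0.1\eta b$ and $q\le1.1\eta b$. Lemma 1 gives $|f_v-(a-b)|\le4N$ and $c_v\le2b+6N$. Since $a-b\ge b$, we obtain

$$\big\|\,\|K_v\xi\|^2\big\|_{L^q}\le\frac{1+2.6\eta}{1-2.5\eta}\le e^{6\eta},\qquad
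\big\|\,\|L_v^T\varphi\|^2\big\|_{L^q}\le2\,\frac{1+1.4\eta}{1-2.6\eta}\le2e^{6\eta}.\tag{3}$$

**Step 4: Recursion.** Split $L_v^T\varphi$ into parts $\varphi_u$, one for each child $u$ of $v$. Then

$$\|\mathcal D_v\xi\|^2=1+\sum_u\|\mathcal D_uK_u\xi\|^2,\qquad
\|\mathcal U_v^T\varphi\|^2=1+\sum_u\|\mathcal U_u^T\varphi_u\|^2.$$

The map $\mathcal D_u$ depends only on the tuples strictly below $u$, so it is independent of $K_u$. The maps $\mathcal U_u$ depend only on the tuples strictly below $v$, so they are independent of $L_v$.

Let $\alpha_j$ be the supremum of the $L^q$ norms in the lemma at level $j$. Conditioning, Minkowski's inequality and (3) give $\alpha_j\le1+2e^{6\eta}\alpha_{j-1}$. Since $\alpha_0=1$, it follows that $\alpha_j\le2(2e^{6\eta})^j$. ∎

### Proof of Theorem 3

The weight bound follows from Lemma 1. Correctness follows from Lemma 2, because there are finitely many patterns. Each node costs $O(b^3)$ operations, and $V\le r/b$. It remains to prove the third part.

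Since $r+s+N\le7bV$, we have

$$\Pi\le(7ebV/N)^N\le e^{7b}V^N.$$

Put $\Lambda=6e^b\Pi V$ and $\Gamma=e^9V^{2\eta^2}$, so that $\Lambda^{1/b}\le\Gamma$. For each pattern and node, we impose at most six bounds, each of which fails with probability at most $1/\Lambda$.

A unit sphere in dimension at most $9b$ has a $\frac12$-net of at most $5^{9b}$ points. The norm of a linear map is at most twice its maximum on such a net [22, Lemmas 5.2 and 5.3]. For a node $j$ levels above the leaves, Lemma 2 and Markov's inequality therefore give the first two bounds,

$$\|\mathcal D_v\|^2,\ \|\mathcal U_v\|^2\le8(2e^{6\eta})^j(5^{9b}\Lambda)^{1/q}\le e^{O(1/\eta)}V^{O(\eta)}2^j.\tag{4}$$

Next, apply (G2) with $x=\sqrt{2\ln(2\Lambda)}$ and (G3) with $x=\Gamma^2$. Since $f_v\ge b/2$, and $s_v\ge b/2$ for $v\ne1$, we get the other four bounds,

$$\|G_v\|,\ \|B_v\|=O(\Gamma\sqrt b),\qquad \|C_v^+\|,\ \|E_v^+\|=O(\Gamma^2/\sqrt b),\tag{5}$$

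where $E_1$ is excluded. All of these hold with probability at least $1-e^{-b}$.

For $E_1$, apply (G3) with $x=(\Pi/\varepsilon)^{1/(s+1)}$. With probability at least $1-\varepsilon$, all patterns satisfy

$$\|E_1^+\|=O(Z/\sqrt b),\qquad Z=\frac b{s+1}\Big(\frac\Pi\varepsilon\Big)^{1/(s+1)}\ge\frac12.$$

On these events, each local map $(\hat y_v,u_v)\mapsto\bar y_v$ has norm at most

$$\|C_v^+\|+\|E_v^+\|\big(1+\|G_v\|\,\|C_v^+\|\big)=O(\Gamma^5Z/\sqrt b).$$

The output of the decoder is $\sum_v\mathcal D_v\bar y_v$. The term for $v$ reads and writes only coordinates in $T_v$. Terms on the same level therefore form a block-diagonal map. By (4), its norm at level $j$ is at most $e^{O(1/\eta)}V^{O(\eta)}2^jZ/\sqrt b$. Summing over the levels gives

$$\|\Phi_k\|\le e^{O(1/\eta)}V^{1+O(\eta)}Z/\sqrt b.$$

Each node has at most two children, so (5) gives

$$\|H(k)\|\le\max_v\|G_v\|+\sqrt2\max_v\|B_v\|=O(\Gamma\sqrt b).$$

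Finally, $\Phi_kH(k)=I$ implies $\sigma_{\min}(H(k))\ge1/\|\Phi_k\|$. Multiplying the two estimates and using $V\le r/b$ completes the proof. ∎

### Proof of Corollary 3.1

For the first part, take $\varepsilon=e^{-s}$ and note that $(\Pi/\varepsilon)^{1/(s+1)}\le\Lambda^{1/b}\le\Gamma$. For the second, take $s=0$, $\eta=1/10$, $b=100N$ and $\varepsilon=1/4$, and use $\Pi\le(r+1)^{N-1}$. ∎

### Proof of Theorem 4

The notation of this proof is independent of the tree code. We write $\mathbf e_i$ for the unit vectors of $\mathbb Z^n$ and $\mathbf 1$ for their sum.

We begin with the exponent. The number $\Delta_t$ is the mean of $1/u$ under a probability density on $[t-2,t]$ with mean $t-1$. Hence $\Delta_t\ge1/(t-1)$, which gives $\theta_n<1$. Since $\Delta_2=2\ln2$, the choice $t=2$ gives $\theta_n\ge1/(8\ln2)$. For $n\ge5$, take $t=\lceil\sqrt n\rceil$ and use $\Delta_t\le1/(t-2)$ to get

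$$\theta_n\ge1-\frac{t-1}{n-1}-\frac2t\ge1-\frac3{\sqrt{n-1}}.$$

For $n<5$, this last bound is negative.

To prove (2), concatenate the lists of the workers in each group. Prefixes of the concatenated lists are patterns of the original system, so we may treat the groups as $n$ workers. We only use the following property, where $\kappa=\kappa_s(H)$.

> **(P)** Every matrix $H(k)$ with $|k|=r+s$ has a submatrix with condition number at most $\kappa$, obtained by deleting at most $s$ rows.

We may assume that $\kappa\le R$ and that the right side of (2) exceeds 1. Put $q=\lceil\ln R\rceil$ and $\delta=1/q$. By taking $c_0$ small, we may then assume that $q$ and $R/(n^6q^4)$ exceed any required absolute constant. Set

$$W=\Big\lfloor\frac{\rho r}{2n}\Big\rfloor,\quad w=\Big\lfloor\frac W{32nq}\Big\rfloor,\quad m_1=\Big\lfloor\frac w{8n^3q}\Big\rfloor,\quad m_0=nq(s+1).$$

Then $s\le w$, and for an absolute constant $c_1>0$,

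$$1\le\frac{c_1R}{n^6q^3}\le\frac{m_1}{m_0}\le R.\tag{6}$$

The first lemma finds a box of patterns on which the matrices have a common scale. For $z\in\mathbb Z^n$, let $\operatorname{ht}(z)=\sum_iz_i$.

**Lemma 7.** *There is a pattern $k^*$ with $|k^*|=r$ for which the following holds, after scaling the code and replacing at most $ns$ of its rows by zero. For $z\in[-w,w]^n\cap\mathbb Z^n$, the matrices $H_z=H(k^*+z)$ are defined and have rows of norm at most 1. Moreover, $\sigma_{\min}(H_z)\ge1/(2\kappa)$ on a subspace of codimension at most $ns$ whenever $\operatorname{ht}(z)\ge s$.*

*Proof.* Choose $k^0$ with $|k^0|=r$ and all coordinates within 1 of $r/n$. By the load hypothesis, every integer vector within $W$ of $k^0$ in each coordinate is a pattern.

Let $\beta$ be the $(s+1)$-th largest row norm in $H(k^0-W\mathbf 1)$, a matrix with at least $r/2\ge2s+1$ rows. For integers $|u|\le W/2$, let $\nu_i(u)$ be the maximum of $\beta$ and the $(s+1)$-th largest norm among the first $k_i^0+u$ rows of worker $i$. The latter is taken to be zero if there are at most $s$ such rows.

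We claim that

$$0<\beta\le\nu_i(u)\le2\kappa\beta.\tag{7}$$

Apply (P) to $k=k^0+(u+s)\mathbf e_i-u\mathbf e_j$ with $j\ne i$, and let $H'$ be the resulting submatrix. Since at most $s$ rows are deleted, $\|H'\|\ge\nu_i(u)$. On the other hand, at most $nW+2s\le2r/3$ rows of $H(k)$ have norm greater than $\beta$. These rows vanish on a subspace of dimension at least $r/3$. On that subspace, the squared Frobenius norm of $H'$ is at most $(r+s)\beta^2\le4r\beta^2/3$. Hence $0<\sigma_{\min}(H')\le2\beta$, and (7) follows.

Choose $\omega\in\{1,-1,-2\}^n$ with zero sum. For each $i$, the intervals

$$I_{i,l}=[4wl\omega_i-2w,\ 4wl\omega_i+2w],\qquad 0\le l<2nq,$$

lie in $[-W/2,W/2]$ and have disjoint interiors. The function $\nu_i$ is nondecreasing. By (7), it more than doubles on at most $\log_2(2\kappa)<2q$ of these intervals. So there is an $l$ for which no $\nu_i$ more than doubles on $I_{i,l}$.

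Put $k^*=k^0+4wl\omega$ and $\nu=\max_i\nu_i(4wl\omega_i-2w)$. If $z$ is in the box and $\operatorname{ht}(z)=s$, the submatrix provided by (P) has norm at least $\nu$. Hence $\sigma_{\min}(H(k^*+z))\ge\nu/\kappa$. Adding rows extends this bound to $\operatorname{ht}(z)\ge s$.

In $H(k^*+w\mathbf 1)$, each worker has at most $s$ rows of norm greater than $2\nu$. Replace these rows by zero, and divide the code by $2\nu$. The lower bound survives on the common kernel of the replaced rows. ∎

From now on, $H_z$ denotes the matrices of Lemma 7. Put $\lambda=4\kappa^2q$, so that $1/(1+\lambda\sigma^2)\le\delta$ for all $\sigma\ge1/(2\kappa)$. Define

$$F(z)=\ln\det(I+\lambda H_zH_z^T),$$

and, for $i\ne j$,

$$M_{ij}^m(z)=F(z+m\mathbf e_i)+F(z+m\mathbf e_j)-F(z)-F(z+m\mathbf e_i+m\mathbf e_j).$$

Write $J_{ij}=M_{ij}^1$. Telescoping gives

$$M_{ij}^m(z)=\sum_{0\le\alpha,\alpha'<m}J_{ij}(z+\alpha\mathbf e_i+\alpha'\mathbf e_j).\tag{8}$$

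To each row $h$ of $H_{w\mathbf 1}$, attach the vector $(\sqrt\lambda\,h,\ \phi_h)$, where the $\phi_h$ are orthonormal and indexed by the row positions. Let $\mathcal A_z$ be the span of the vectors attached to the rows of $H_z$. Then $F(z)$ is the logarithm of their Gram determinant.

Consequently, $F(z+\mathbf e_i)-F(z)$ is the logarithm of the squared distance from the new vector to $\mathcal A_z$. It lies in $[0,\ln(1+\lambda)]$ and is nonincreasing in $z_j$ for $j\ne i$. Thus, for every lattice segment $\mathcal L$ parallel to $\mathbf e_j$ on which $J_{ij}$ is defined,

$$J_{ij}\ge0,\qquad\sum_{z\in\mathcal L}J_{ij}(z)\le\ln(1+\lambda).\tag{9}$$

The second lemma bounds the same quantities from below.

**Lemma 8.** *Let $2\le t<n$ and $m\ge m_0$, and suppose that all the points involved lie in the box. Put $\gamma=n(n-t-4n\delta)/t$.*

1. *If $\operatorname{ht}(z)=-tm$, then $\sum_{i\ne j}M_{ij}^m(z)\ge(\gamma-2n^2\delta/t)\,m$.*
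2. *If $\operatorname{ht}(z)=tm$, then $\sum_{i\ne j}M^m_{ij}(z-m\mathbf e_i-m\mathbf e_j)\ge\gamma m$.*

*Proof.* In the first case, let $P_i$ be the orthogonal projection onto $\mathcal A_{z+m\mathbf e_i}\ominus\mathcal A_z$. In the second, let it be the projection onto $\mathcal A_z\ominus\mathcal A_{z-m\mathbf e_i}$. Each $P_i$ has rank $m$.

*Each summand is at least $\operatorname{tr}(P_iP_j)$.* In the first case, let $O_i$ be an orthonormal basis of the range of $P_i$. Factoring the Gram determinants gives

$$M_{ij}^m(z)=-\ln\det(I-O_j^TO_iO_i^TO_j)\ge\operatorname{tr}(P_iP_j).$$

In the second case, apply this formula at $z'=z-m\mathbf e_i-m\mathbf e_j$. The two subspaces that occur there are the orthogonal complements of the ranges of $P_j$ and $P_i$ in the $2m$-dimensional space $\mathcal A_z\ominus\mathcal A_{z'}$. Passing to these complements does not change the trace of the product.

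*The projections concentrate on a common subspace.* For $H'=H_{z''}$, the projection onto $\mathcal A_{z''}$ has diagonal blocks

$$I-(I+\lambda H'^TH')^{-1}\quad\text{and}\quad(I+\lambda H'H'^T)^{-1},\tag{10}$$

with the second block padded by zeros. We use (10) to find a subspace $\mathcal Z$ of dimension $tm$, whose projection we denote by $P$. Note that $ns\le\delta m$.

In the first case, $H_z$ has $r-tm$ rows. Choose $\mathcal Z\subseteq\ker H_z\oplus\{0\}$, which is orthogonal to $\mathcal A_z$. Let $H'=H_{z+m\mathbf e_i}$. Adding $(t-1)m+s$ rows to $H'$ within the box reaches height $s$. By Lemma 7, at most $(t-1)m+s+ns$ eigenvalues of $H'^TH'$ are below $1/(2\kappa)^2$. All other eigenvalues of the first block in (10) are at least $1-\delta$. Taking the trace of that block on $\mathcal Z$ gives

$$\operatorname{tr}(PP_i)\ge(m-s-ns)(1-\delta)\ge m(1-3\delta).$$

In the second case, $H_z$ has $r+tm$ rows. Choose $\mathcal Z\subseteq\{0\}\oplus\ker H_z^T$, which is contained in $\mathcal A_z$. Let $H'=H_{z-m\mathbf e_i}$, whose height is $(t-1)m\ge s$. By Lemma 7, at most $(t-1)m+ns$ eigenvalues of the second block in (10) exceed $\delta$, and none exceeds 1. Hence

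$$\operatorname{tr}(PP_i)\ge tm-\big((t-1)m+ns+\delta m\big)\ge m(1-2\delta).$$

*Welch's argument.* By the Cauchy–Schwarz inequality,

$$nm+\sum_{i\ne j}\operatorname{tr}(P_iP_j)=\Big\|\sum_iP_i\Big\|_F^2\ge\frac{\big(\sum_i\operatorname{tr}(PP_i)\big)^2}{tm}.$$

The right side is at least $n^2m(1-6\delta)/t$ in the first case and $n^2m(1-4\delta)/t$ in the second. ∎

We now sum over all scales. Let $t$ attain $\theta_n$. In both cases of Lemma 8, the lower bound is at least $\gamma'm$, where $\gamma'=n(n-t-6n\delta)/t$. Since $t\Delta_t\ge1$,

$$\frac{\gamma'}{n(n-1)\Delta_t}\ge\theta_n-9\delta>0.\tag{11}$$

Put $D=nm_1$ and $L=4nqD$. At each height, there are exactly $L^{n-1}$ integer points with $z_1,\dots,z_{n-1}\in[L]$. For each integer $m\in[m_0,m_1]$, apply Lemma 8 at all such points of heights $\pm tm$, with weight $m^{-2}$. Let $\Sigma$ be the weighted total of the left sides. Then

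$$\Sigma\ge2L^{n-1}\gamma'\ln(m_1/m_0).\tag{12}$$

Expand $\Sigma$ using (8). Every term $J_{ij}(z')$ that occurs has $z'$ in the set

$$\mathcal S=\{z':\ 1-D\le z'_1,\dots,z'_{n-1}\le L+D,\ \ |\operatorname{ht}(z')|\le D\}.$$

All the points used have coordinates at most $2nL=8n^3qm_1\le w$ in absolute value, so they lie in the box.

Fix $i$, $j$ and $z'$, and put $x=|\operatorname{ht}(z')+1|$. The base points of height $-tm$ contribute only if $\operatorname{ht}(z')+1<0$, and those of height $tm$ only if $\operatorname{ht}(z')+1>0$. Counting the pairs $(\alpha,\alpha')$ in (8) with the required sum shows that $J_{ij}(z')$ has total coefficient at most

$$\sum_{m\ge m_0}\psi(m),\qquad\psi(m)=\frac{\big(m-|x-(t-1)m|\big)_+}{m^2}.$$

For $x>0$, the function $\psi$ is nondecreasing up to $m=x/(t-1)$ and nonincreasing afterwards. It satisfies $\psi(m)\le1/m$, and the substitution $u=x/m$ gives $\int_0^\infty\psi=\Delta_t$. For $x=0$, it vanishes. The coefficient is therefore at most $\Delta_t+1/m_0\le(1+\delta)\Delta_t$.

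A lattice line parallel to $\mathbf e_j$ is determined by its unique point of height zero. If the line meets $\mathcal S$, the first $n-1$ coordinates of that point lie in $[1-2D,L+2D]$. Hence at most $(L+4D)^{n-1}\le e^\delta L^{n-1}$ such lines meet $\mathcal S$, each in a segment. By (9),

$$\Sigma\le n(n-1)\,e^{2\delta}\,\Delta_t\,L^{n-1}\ln(1+\lambda).\tag{13}$$

By (6), $\ln(m_1/m_0)\le q$. Combining (11), (12) and (13), we obtain

$$\ln(1+\lambda)\ge2(\theta_n-11\delta)\ln(m_1/m_0)\ge2\theta_n\ln(m_1/m_0)-22.$$

Since $1+\lambda\le5\kappa^2q$, this and (6) give

$$\kappa\ge\frac{e^{-11}}{\sqrt{5q}}\Big(\frac{c_1R}{n^6q^3}\Big)^{\theta_n}.$$

As $\theta_n<1$, inequality (2) follows. ∎

### Proof of Theorem 5

For every fixed $\eta\le1/10$, the first part of Corollary 3.1 eventually applies. It gives $\limsup\ln\kappa_s^*/\ln(r/s)\le1+C\eta$, and we let $\eta\to0$.

For fixed $N$, the lower bound is Theorem 4 with $n=N$ and $\rho=1$. If $N\to\infty$, fix $n\ge3$. Once $N\ge4n$, the workers form $n$ groups, each of load at least $\lfloor N/n\rfloor\,2r/N\ge3r/(2n)$. Theorem 4 with $\rho=1/2$ gives $\liminf\ln\kappa_s^*/\ln(r/s)\ge\theta_n$. Finally, let $n\to\infty$. ∎

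### Proof of Theorem 6

Put $s'=s+2r/p$, which is an integer not exceeding $r$. Take any pattern $k$ with $|k|=r+s'$. Rounding each $k_i$ down to a whole number of batches removes at most $2r/p$ rows in total, so at least $r+s$ rows remain. If these batches arrive first, the master stops at a pattern $k'\le k$.

The worst condition number over all orders of arrival is therefore at least $\kappa_{s'}(H)$. Now apply Theorem 4 with $n=N$ and $\rho=1$, noting that $p/4\le r/(s'+1)\le p/2$. ∎
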